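# Least Squares Matching in Four Dimensions Can Have $2^{\Theta(m^2)}$ Attractors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brockett proposed to match two lists of $m$ points in Euclidean space by steepest descent on the orthogonal group $O(m)$, and showed that a sufficiently accurate match is an attractor. We ask how many other attractors there can be. By an attractor we mean a compact, connected, asymptotically stable set of local minima; it need not be a single point. For every large $m$ we construct a set of $m$ points in $\mathbb R^4$ whose matching with itself has at least $2^{cm^2}$ attractors containing no signed permutation matrix, where $c>0$ is an absolute constant. The bound persists under small perturbations of the data. No matching problem, in any dimension, has more than $3^{m^2}$ attractors. Thus the relaxation can create far more attractors than there are matchings, even in fixed dimension and without noise.

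## INTRODUCTION

This paper concerns the local minima of the function

$$\eta(\Theta)=\sum_{a,b=1}^m\|x_a-y_b\|^2\,\Theta_{ab}^2=\text{const}-2\sum_{j=1}^n\operatorname{tr}\Theta^TQ_j\Theta N_j,\qquad \Theta\in O(m).\tag{1}$$

Here $x_1,\dots,x_m$ and $y_1,\dots,y_m$ are points of $\mathbb R^n$, and the diagonal matrices $Q_j$ and $N_j$ list their $j$th coordinates. At a permutation matrix, $\eta$ is the squared error of the corresponding match. Since $(\Theta_{ab}^2)$ is doubly stochastic, the best match is a global minimum; this is the argument of Hoffman and Wielandt [1]. Brockett [2] proposed to find it by following the descent equation

$$\dot\Theta=\sum_{j=1}^n\left(Q_j\Theta N_j-\Theta N_j\Theta^TQ_j\Theta\right).\tag{2}$$

He proved two results about (2). For distinct points on a line, the only local minima are the $2^m$ signed versions of the best match [2, Theorem 4]. In any dimension, a match whose errors are small compared with the spacing of the points is an attractor [2, Theorem 5]. The first statement is global and the second is local. The following question measures the gap between them.

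**Problem.** How many attractors can (2) have when the dimension is fixed and the two lists match exactly?

Earlier work suggests a combinatorial answer. Brockett and Wong [3] and Wong [4] related stable equilibria of such flows to the 2-opt solutions, the permutations which no exchange of two partners improves. There are only $2^mm!=2^{O(m\log m)}$ signed permutation matrices. The absence of false minima on the line extends to other unitarily invariant norms [5], and the semidefinite relaxation of (1) is exact [6]. Other quadratic problems with orthogonality constraints are NP-hard [7, 8], but minimizing (1) is an assignment problem and takes polynomial time. We know of no earlier lower bound for (1) that exceeds the number of signed permutations.

We show that in every dimension $n\ge4$ the answer is $2^{\Theta(m^2)}$ (Theorems 1 and 4). The attractors we construct contain no signed permutation matrix. They occur on an open set of data satisfying the hypothesis of Brockett's Theorem 5. Identifying matrices which differ by signs of rows and columns divides the count by at most $4^m$, so it does not change the conclusion.

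The construction rests on a $7\times7$ orthogonal matrix which is held rigid by its zeros. If its entries are replaced by blocks, the zeros force a single unknown orthogonal matrix to appear in several places. We use this in two ways. First, it reproduces the attractors of any matching problem in about half the dimension, with seven times as many points, until dimension four is reached (Theorem 2). Second, it encodes a problem of Schubert calculus which has $2^{\Omega(m^2)}$ real solutions by a theorem of Mukhin, Tarasov, and Varchenko [9] (Theorem 3).

The constant in our lower bound is very small, and we do not prove that the attractors are single points. Dimensions two and three are not treated.

## TRAPS AND THEIR PERSISTENCE

Let $\mathcal F_n$ be the family of functions on an orthogonal group having the form $\text{const}+\sum c_{ab}\Theta_{ab}^2$ with $\operatorname{rank}c\le n$. We call $c$ a *cost*. Writing $c_{ab}=-2\langle x_a,y_b\rangle$ shows that these are, up to constants, exactly the functions (1) for points in $\mathbb R^n$. A cost placed on a submatrix of $\Theta$ is a cost of the same rank on all of $\Theta$. Norms of matrices are Frobenius norms.

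Let $g$ be continuous on a compact metric space. A *trap* of $g$ is a nonempty compact set $T$ on which $g$ is constant, and such that $g>g(T)$ on the rest of some neighborhood of $T$. Two facts will be used repeatedly.

* The inverse image of a trap under a continuous surjection $\phi$ is a trap of $g\circ\phi$.
* Every continuous function uniformly close enough to $g$ has a trap in a prescribed neighborhood of $T$, namely its set of minimizers on a small compact neighborhood.

An *attractor* of $\eta$ is a connected trap. The next theorem justifies the name and gives the upper bound.

**THEOREM 1.** *Every trap of (1) is a finite union of attractors. Every attractor is asymptotically stable for (2). There are at most $3^{m^2}$ attractors.*

*Proof.* The stationary points form the real algebraic set

$$\Theta^T\Theta=I,\qquad \Theta^T(c\circ\Theta)=(c\circ\Theta)^T\Theta,$$

where $\circ$ is the entrywise product. These equations are quadratic, so by Milnor's bound [10] the set has at most $2\cdot3^{m^2-1}$ components. The function $\eta$ is constant on each of them. A trap therefore has a neighborhood containing no other stationary points. It is a union of components of the stationary set, each of which is itself a trap.

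If $N$ is a small compact neighborhood of an attractor, the part of $N$ where $\eta<\min_{\partial N}\eta$ is positively invariant. Trajectories in it tend to the stationary set, hence to the attractor. ∎

We shall construct traps by passing to limits. Let $\mathcal F$ be a family of continuous functions on a compact metric space $M$, and let $g$ be continuous on a compact set $Z\subset M$. Say that $\mathcal F$ *realizes* $(Z,g)$ if, given finitely many traps of $g$ and a neighborhood in $M$ of each, some member of $\mathcal F$ has a trap in each of these neighborhoods. Adding a constant to $g$, or multiplying it by a positive number, does not affect this property. The following lemma is a form of the argument of Kohn and Sternberg [11].

**LEMMA 1.** *Let $Z\subset Z'$ be compact, let $g$ be continuous on $Z$, and suppose that $\mathcal F$ realizes $(Z',g_\epsilon)$ for all small $\epsilon>0$. Suppose that for some neighborhood $U$ of $Z$ in $Z'$:*

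*(i) every $p\in Z$ is a limit of points $p_\epsilon\in Z'$ with $g_\epsilon(p_\epsilon)\to g(p)$;*

*(ii) if $p_\epsilon\to p\in U$ along a sequence $\epsilon\to0$, and $g_\epsilon(p_\epsilon)$ is bounded above, then $p\in Z$ and $\liminf g_\epsilon(p_\epsilon)\ge g(p)$.*

*Then $\mathcal F$ realizes $(Z,g)$.*

*Proof.* Let $T$ be a trap of $g$. Choose a small compact neighborhood $N\subset U$ of $T$ with $g>g(T)$ on $(N\cap Z)\setminus T$. By (i), $\limsup\min_Ng_\epsilon\le g(T)$. By (ii), every limit of minimizers of $g_\epsilon$ on $N$ lies in $T$. For small $\epsilon$ these minimizers are therefore interior to $N$, and they form a trap of $g_\epsilon$. Do this for each of the given traps and apply the hypothesis on $g_\epsilon$. ∎

Three cases are worth recording.

**(A)** Uniform limits of realized functions on a fixed set are realized.

**(B)** Let $Z$ be a trap of $g_0$ on $Z'$. If $(Z',g_0+\epsilon h_\epsilon)$ is realized for small $\epsilon$, and $h_\epsilon\to h$ uniformly, then $(Z,h)$ is realized. Here we take $g_\epsilon=(g_0-g_0(Z))/\epsilon+h_\epsilon$.

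**(C)** Let $Z'$ be a manifold near a compact submanifold $Z$, and let $g_0,g_1,g_2$ be smooth, with $g_0$ and $g_1$ constant on $Z$. Suppose $g_0$ has a *nondegenerate minimum along $Z$*. By this we mean that $dg_0=0$ on $Z$ and that the quadratic term $q$ of its Taylor expansion is positive semidefinite with kernel $TZ$. If $(Z',g_0+\epsilon g_1+\epsilon^2g_2)$ is realized for small $\epsilon$, then so is

$$\Bigl(Z,\;g_2+\min_\nu\,\bigl[q(\nu)+dg_1(\nu)\bigr]\Bigr),$$

where $\nu$ ranges over the tangent space of $Z'$ at the point in question.

To verify (C), subtract the constants, divide by $\epsilon^2$, and use tubular coordinates $(p,\epsilon\nu)$ about $Z$. The resulting function converges to $q(\nu)+dg_1(\nu)+g_2(p)$, uniformly for bounded $\nu$. Throughout a fixed small tube it is at least $c_1\|\nu\|^2-c_2$, with constants $c_1>0$ and $c_2$ independent of $\epsilon$. This gives (i) and (ii).

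## A RIGID ORTHOGONAL MATRIX

We use the classical weighing matrix of order seven and weight four (see [12]), normalized to be orthogonal:

$$W=\frac12\left[\begin{array}{rrrr|rrr}
1&0&0&-1&1&1&0\\
-1&1&0&0&1&0&1\\
0&-1&1&0&1&-1&0\\
0&0&-1&1&1&0&-1\\ \hline
1&1&1&1&0&0&0\\
1&0&-1&0&0&-1&1\\
0&1&0&-1&0&-1&-1
\end{array}\right].$$

Arithmetic on the indices $1,\dots,4$ is modulo 4. The eight positions $(i,i)$ and $(i+1,i)$, $i\le4$, form the *ring*. The sixteen zeros lying in one of the first four rows or columns are *hard*. The four hard zeros $(i,i+1)$ are the *pivots*. Any two rows have exactly two common nonzero columns, and any two columns have exactly two common nonzero rows. We call the four positions so determined a *quadrangle*.

Partition $\Theta\in O(7k)$ into $k\times k$ blocks $\Theta_{ij}$, and put

$$Z=\{\Theta:\ \Theta_{ij}=W_{ij}U_i^TV_j,\quad U_i,V_j\in O(k)\}.$$

This is an orbit of a compact group, hence a compact manifold. Let $Z_1\supset Z$ be the set of orthogonal matrices whose four pivot blocks vanish.

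Write a tangent vector to $O(7k)$ at a point of $Z$ as $(U_i^T\Xi_{ij}V_j)$. Then $\Xi$ is a tangent vector at $W\otimes I$. Where $W_{ij}\neq0$, write

$$\Xi_{ij}=W_{ij}(\sigma_{ij}+\omega_{ij}),$$

with $\sigma_{ij}$ symmetric and $\omega_{ij}$ skew. The vectors tangent to $Z$ are those which vanish at the zeros of $W$ and have $\sigma=0$ and $\omega_{ij}=\beta_j-\alpha_i$ for some skew $\alpha_i,\beta_j$.

**LEMMA 2.** *(a) If $\Xi$ vanishes at all zeros of $W$, it is tangent to $Z$.*

*(b) If $\Xi$ vanishes at the hard zeros, then for $i\le4$*

$$\sigma_{ii}+\sigma_{i+1,i}=\sigma_{i5}+\sigma_{i+1,5},\qquad \sigma_{i,i-1}+\sigma_{ii}=\sigma_{5,i-1}+\sigma_{5i},\tag{3}$$

$$\sigma_{i5}+\sigma_{i+2,5}=0,\qquad \sigma_{5i}+\sigma_{5,i+2}=0.\tag{4}$$

*(c) $Z_1$ is a manifold near $Z$.*

*Proof.* Consider a quadrangle with rows $i,i'$ and columns $j,j'$. If $\Xi$ vanishes at the zeros in these two rows, differentiating their orthogonality gives

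$$\sigma_{ij}+\sigma_{i'j}=\sigma_{ij'}+\sigma_{i'j'},\qquad \omega_{ij}-\omega_{i'j}=\omega_{ij'}-\omega_{i'j'}.\tag{5}$$

The corresponding statement for columns is

$$\sigma_{ij}+\sigma_{ij'}=\sigma_{i'j}+\sigma_{i'j'}.\tag{6}$$

Differentiating the normalization shows that the four $\sigma$'s in any row or column sum to zero.

(a) By (5) and (6), opposite corners of a quadrangle have the same $\sigma$. Consecutive positions in the chain

$$(i,5),\quad(i+1,i),\quad(5,i+1),\quad(i+2,i+2),\quad(i+3,5)$$

are opposite corners. Hence $\sigma$ is constant on the sixteen nonzero positions of the leading $5\times5$ corner. Every other nonzero position is opposite to one of these. So $\sigma$ is constant, and the row sums show that it is zero.

By subtracting a vector tangent to $Z$, we can make $\omega$ vanish in row 5, in column 5, and at $(1,1),(1,6),(2,7),(6,1),(7,2)$. Indeed these positions form a spanning tree on the rows and columns. By (5), if $\omega$ vanishes at three corners of a quadrangle, it vanishes at the fourth. This gives $\omega=0$ first around the ring, then in the rest of the first four rows and columns, and finally in the lower right corner.

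(b) Equations (3) are instances of (5) and (6). Put $\Sigma=\sum_i\sigma_{i5}$ and $\Sigma'=\sum_j\sigma_{5j}$. Summing (3) over $i$ gives $\Sigma=\Sigma'$.

Now add the sums of rows $i$ and $i+2$. By (3), their ring positions contribute $\Sigma'$. By (5), their positions in column 6 or 7 contribute the same as those in column 5. Thus

$$\Sigma'+2(\sigma_{i5}+\sigma_{i+2,5})=0.$$

Adding the cases $i=1,2$ gives $\Sigma+\Sigma'=0$. So $\Sigma=\Sigma'=0$, and the first equation in (4) follows. The second follows in the same way from the columns.

(c) We check that the map taking $\Theta$ to its pivot blocks is a submersion at points of $Z$. If $\Lambda$ is supported on the pivots and is normal to $O(7k)$ at $\Theta$, then $\Lambda\Theta^T$ is symmetric. Its $(5,i)$ block is zero, and its $(i,5)$ block is $\Lambda_{i,i+1}\Theta_{5,i+1}^T$. Since $\Theta_{5,i+1}$ is invertible, $\Lambda=0$. ∎

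Part (a) says that any sum of the quantities $\|\Theta_{ij}\|^2$ over the zeros of $W$, with positive weights, has a nondegenerate minimum along $Z$. In particular $Z$ is a trap of such a sum. Any orthogonal matrix near $Z$ with these zero blocks belongs to $Z$.

## LOWERING THE DIMENSION

Let $Z^*$ be the subset of $Z$ on which the eight blocks $\Theta_{i5}$ and $\Theta_{5i}$, $i\le4$, are diagonal. On $Z^*$, the matrices $U_1,\dots,U_4$ equal $V_5$, and $V_1,\dots,V_4$ equal $U_5$, up to signs of columns. All eight ring blocks therefore agree up to signs of rows and columns. The map $\Theta\mapsto2\Theta_{11}$ takes $Z^*$ onto $O(k)$. We now use these copies to get six coordinates from four.

**THEOREM 2.** *Let $e\ge0$ and $k\ge1$, and let $\eta\in\mathcal F_{6+2e}$ be a function on $O(k)$. Then the family $\mathcal F_{4+e}$ on $O(7k)$ realizes $(Z^*,\eta(2\Theta_{11}))$.*

*Proof.* Throughout, "realized" refers to $\mathcal F_{4+e}$. For diagonal $k\times k$ matrices $X,Y$, write

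$$[X,Y]_{ij}=\operatorname{tr}X\Theta_{ij}Y\Theta_{ij}^T.$$

This is a rank one cost on the block $(i,j)$.

*Step 1. One coordinate controls a whole block row and a whole block column.* Let $P_i,P'_j$, for $i,j\le4$, be positive diagonal matrices. Let $Y_{ij},Y'_{ij}$ be arbitrary diagonal matrices, and let $h\in\mathcal F_e$. We claim that the function

$$\sum_{i\le4}\sum_{j\le7}[P_i,Y_{ij}]_{ij}+\sum_{i\le7}\sum_{j\le4}[Y'_{ij},P'_j]_{ij}+h\tag{7}$$

is realized on $Z_1$.

For each $i\le4$, form four vectors in $\mathbb R^{7k}$. The vector $u$ carries the diagonal of $P_i$ in block $i$, and $v$ carries that of $P'_{i+1}$ in block $i+1$; they are zero elsewhere. The vector $v'$ lists the diagonals of $Y_{i1},\dots,Y_{i7}$, and $u'$ lists those of $Y'_{1,i+1},\dots,Y'_{7,i+1}$. Add $\tau h$ to the four rank one costs

$$(u+\tau u')(v+\tau v')^T=uv^T+\tau(uv'^T+u'v^T)+\tau^2u'v'^T.$$

The result belongs to $\mathcal F_{4+e}$. Its term of order zero in $\tau$ is nonnegative and vanishes exactly on $Z_1$. Its term of order one is (7). The claim follows from (B).

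*Step 2. Passage to $Z$.* For $i\le4$, choose diagonal matrices $E_i,E_i',B_i,B_i'$ with $B_{i+2}=B_i$ and $B'_{i+2}=B'_i$. Put

$$X_i=B_i+E_{i-1}+E_i,\qquad X'_j=B'_j+E'_j+E'_{j+1}.\tag{8}$$

Fix $K,L>0$. In (7), take $P_i=I+\epsilon X_i$ and $P'_j=I+\epsilon X'_j$, replace $h$ by $\epsilon^2h$, and choose

$$\begin{aligned}
&Y_{ij}=Y'_{ij}=KI&&\text{at the hard zeros},\\
&Y_{ij}=\epsilon E'_i,\quad Y'_{ij}=\epsilon E_j&&\text{on the ring},\\
&Y_{i5}=-I-\epsilon LB_i,\quad Y'_{5i}=-I-\epsilon LB'_i&&\text{for } i\le4.
\end{aligned}$$

All other $Y$'s and $Y'$'s are zero. Then (7) takes the form $g_0+\epsilon g_1+\epsilon^2g_2$.

Block row 5 and block column 5 each have squared norm $k$. Hence $g_0+2k$ is a weighted sum of $\|\Theta_{ij}\|^2$ over all zeros of $W$. The weights are $K$ or $2K$ at the hard zeros, and $1$ or $2$ at the other five. By Lemma 2, $g_0$ has a nondegenerate minimum along $Z$ in the manifold $Z_1$. Call its quadratic term $q_K(\Xi)$.

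Every term of $g_1$ is a multiple of some $[X,I]_{ij}$ or $[I,Y]_{ij}$, so $g_1$ is constant on $Z$. The terms at zeros of $W$ have zero derivative on $Z$. The remaining terms give

$$dg_1=\tfrac12\sum\operatorname{tr}G_{ij}\sigma_{ij},$$

where the nonzero $G_{ij}$ are

$$\begin{aligned}
G_{ij}&=U_iE_jU_i^T+V_jE'_iV_j^T\quad\text{on the ring},\\
G_{i5}&=-U_iX_iU_i^T-L\,V_5B_iV_5^T,\\
G_{5j}&=-V_jX'_jV_j^T-L\,U_5B'_jU_5^T.
\end{aligned}\tag{9}$$

Finally, $g_2=\Psi-L\Gamma$, where

$$\Psi=\sum_{\text{ring}}\bigl([X_i,E'_i]_{ij}+[E_j,X'_j]_{ij}\bigr)+h,\qquad
\Gamma=\sum_{i\le4}\bigl([X_i,B_i]_{i5}+[B'_i,X'_i]_{5i}\bigr).$$

By (C), the function $\Psi-L\Gamma-R_K(G)$ is realized on $Z$, where

$$R_K(G)=-\min_\Xi\Bigl[q_K(\Xi)+\tfrac12\sum\operatorname{tr}G_{ij}\sigma_{ij}\Bigr]$$

and $\Xi$ ranges over the tangent space of $Z_1$ at $W\otimes I$. This is a positive semidefinite quadratic form on tuples $G$ of symmetric matrices. As $K\to\infty$, it decreases to a positive semidefinite quadratic form $R$. By (A), $\Psi-L\Gamma-R(G)$ is realized on $Z$.

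Call $G$ *null* if $\sum\operatorname{tr}G_{ij}\sigma_{ij}=0$ for every $\Xi$ vanishing at the hard zeros. For such a $G$, this linear form is bounded by a constant times the norm of the hard blocks of $\Xi$. Hence $R_K(G)=O(1/K)$, and $G$ lies in the kernel of $R$.

*Step 3. Passage to $Z^*$.* By (4) and the periodicity of $B_i$ and $B_i'$, the terms containing $L$ in (9) form a null tuple. They can be deleted without changing $R(G)$. Let $G^0$ be what remains; it does not depend on $L$.

Assume that each $B_i$ and each $B'_i$ has distinct diagonal entries. Assume also that the $E$'s and $E'$'s are so small that the entries of $X_i$ are ordered like those of $B_i$, and the entries of $X_i'$ like those of $B_i'$. By [2, Theorem 4], each term of $\Gamma$ is maximal on $Z$ exactly when its block is diagonal. Thus $Z^*$ is a trap of $-\Gamma$. Letting $L\to\infty$ and using (B), we find that $\Psi-R(G^0)$ is realized on $Z^*$.

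On $Z^*$ we have $U_iDU_i^T=V_5DV_5^T$ and $V_jDV_j^T=U_5DU_5^T$ for diagonal $D$ and $i,j\le4$. If $\Xi$ vanishes at the hard zeros, then (3) gives

$$\begin{aligned}
\sum\operatorname{tr}G^0_{ij}\sigma_{ij}
={}&\sum_i\operatorname{tr}V_5(E_{i-1}+E_i-X_i)V_5^T\sigma_{i5}\\
&+\sum_j\operatorname{tr}U_5(E'_j+E'_{j+1}-X'_j)U_5^T\sigma_{5j}.
\end{aligned}$$

Both sums vanish by (8) and (4). So $G^0$ is null at every point of $Z^*$, and $\Psi$ itself is realized on $Z^*$.

*Step 4. Choice of the data.* Put $A=2\Theta_{11}$ and $(X,Y)=\operatorname{tr}XAYA^T$. On $Z^*$ we have $[X,Y]_{ij}=\frac14(X,Y)$ at every ring position. Therefore

$$\Psi=\sum_i(E_{i-1}+E_i,E'_i)+\tfrac12\sum_i(B_i,E'_i)+\tfrac12\sum_i(E_i,B'_i)+h.$$

Take $E_i=sO_i+s^2F_i$, with diagonal matrices satisfying $O_{i+2}=-O_i$ and $F_{i+2}=F_i$. Take $E'_i=sO_i'+s^2F_i'$ in the same way. For small $s$ the ordering assumption of Step 3 holds.

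Let $h$ be $s^2$ times a sum of $e$ rank one costs, each supported on block rows $1,3$ and block columns $1,3$. Since $W_{13}=W_{31}=0$, each of these contributes two arbitrary terms of the form $(D,D')$ on $Z^*$. As $s\to0$, the function $s^{-2}\Psi$ converges uniformly to the sum of these $2e$ terms and

$$2(O_1-O_2,O'_1)+2(O_1+O_2,O'_2)+\sum_{i=1}^2\bigl[(B_i,F'_i)+(F_i,B'_i)\bigr].$$

The twelve diagonal arguments here are arbitrary, except that the $B_i$ and $B_i'$ must have distinct entries. A further uniform limit removes this restriction. By (A), every sum of $6+2e$ rank one costs in $A$ is realized. ∎

For $k=1$ the set $Z^*$ is finite and contains $W$. Thus two lists of seven points in $\mathbb R^4$ can already have an attractor arbitrarily close to $W$.

For general $k$, the traps of $\eta$ pull back to traps on $Z^*$, where all entries have square at most $\frac14$. Applying the theorem with $e=2^r-2,\ 2^{r-1}-2,\ \dots,\ 0$ gives the following.

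**COROLLARY.** *Let $r\ge1$ and $n\le2+2^{r+1}$. If a function in $\mathcal F_n$ on $O(k)$ has $\ell$ disjoint traps, then some function in $\mathcal F_4$ on $O(7^rk)$ has $\ell$ disjoint traps on which all $\Theta_{ab}^2<\frac13$.*

## TRAPS FROM SCHUBERT CALCULUS

It remains to find many traps in some fixed dimension, however large. We first show that one orthogonal matrix can represent several.

Call an orthogonal matrix *rigid* if it is isolated among the orthogonal matrices vanishing at its zeros. The identity is rigid. If $B$ is rigid, then so is $W\otimes B$. Indeed, a nearby matrix with the same zeros lies in $Z$, by Lemma 2. Each of its nonzero blocks, divided by $W_{ij}$, is then an orthogonal matrix near $B$ with the zeros of $B$, and so equals $B$.

It follows that $W^{\otimes p}\otimes I$ is an isolated zero of a nonnegative function in $\mathcal F_{7p+3}$. For each factor $W$ we use the indicator of its zeros, which has rank at most 7. For the factor $I$ we use the cost $(a-b)^2$, which has rank at most 3.

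Let $\mathcal N$ be the family of functions on $O(k)^3\times O(k)^{59}$ of the form

$$\sum_{s=1}^3\sum_{t=1}^{59}f_{st}(u_s^Tv_t),\qquad f_{st}\in\mathcal F_{10}.$$

**LEMMA 3.** *If a member of $\mathcal N$ has $\ell$ disjoint traps, then so does a member of $\mathcal F_{1814}$ on $O(7^5k)$.*

*Proof.* Use the set $Z$ with blocks of size $7^4k$. It is a trap of a cost $h_1$ of rank at most 7. On $Z$, put $A_{ij}=U_i^TV_j$. The matrices $A_{15},A_{25},A_{21}$ are arbitrary orthogonal matrices, and

$$A_{11}=A_{15}A_{25}^TA_{21}.$$

Let $H=W^{\otimes4}\otimes I_k$. On each of the blocks $(1,5)$ and $(2,1)$, place the cost $(s-t)^2$, where $s$ and $t$ number the $k\times k$ subblocks. On the block $(2,5)$, place a nonnegative cost of rank at most 31 having $H^T$ as an isolated zero. The sum $h_2$ has rank at most 37. On $Z$ it has the trap

$$A_{15}=\operatorname{diag}(u_s^T),\qquad A_{25}=H^T,\qquad A_{21}=\operatorname{diag}(v_t),$$

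with arbitrary $u_s,v_t\in O(k)$. On this trap, the $(s,t)$ subblock of $A_{11}$ is $(W^{\otimes4})_{st}\,u_s^Tv_t$.

The three rows $(i,5,5,5)$ of $W^{\otimes4}$, $i\le3$, are nonzero in all 64 columns $(5,j,j',j'')$ with $j,j',j''\le4$. Keep these three rows and 59 of these columns. Placing suitable multiples of the costs $f_{st}$ on the corresponding subblocks gives a cost $h_3$ of rank at most 1770. On the trap, $h_3$ is the given member of $\mathcal N$ composed with a continuous surjection, up to a constant. Now apply (B) twice to $h_1+\epsilon(h_2+\epsilon'h_3)$, whose rank is at most 1814. ∎

We next recall the facts needed from Schubert calculus. Identify $\mathbb R^k$ with the forms of degree $k-1$ in two variables $z,w$, using the orthonormal basis

$$\tbinom{k-1}{a}^{1/2}z^{k-1-a}w^a,\qquad a=0,\dots,k-1.$$

For a linear form $l$, let $F_i(l)$ be the $i$-dimensional space of forms divisible by $l^{k-i}$. For a partition $\lambda$ fitting in a $d\times(k-d)$ rectangle, put $i_b=k-d+b-\lambda_b$. The Schubert variety $\Omega_\lambda(l)$ consists of the $d$-dimensional subspaces $S$ with

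$$\dim\bigl(S\cap F_{i_b}(l)\bigr)\ge b,\qquad b=1,\dots,d.$$

By the Gram–Schmidt process, a real subspace belongs to it exactly when it has an orthonormal basis whose $b$th member lies in $F_{i_b}(l)$.

Let $\lambda,\mu,\nu$ fit in the rectangle, with $|\nu|=|\lambda|+|\mu|$, and let $\nu^\vee$ be the complement of $\nu$. Mukhin, Tarasov, and Varchenko [9] proved that the complex varieties in

$$\Omega_\lambda(z)\cap\Omega_\mu(w)\cap\Omega_{\nu^\vee}(z+w)\tag{10}$$

meet transversally and that all their common points are real. The number of points is therefore the Littlewood–Richardson coefficient $c_{\lambda\mu}^\nu$. This is also the multiplicity of $V_\nu$ in $V_\lambda\otimes V_\mu$ for the irreducible representations of $\mathrm{GL}(d)$; see [13].

A pigeonhole argument, of the kind used in [14], makes this number large. Take $k=49d$ and $\lambda=\mu=24\,(d-1,\dots,1,0)$, and put $D=\binom d2$. Weyl's formula gives $\dim V_\lambda=25^D$. Every constituent $\nu$ of $V_\lambda\otimes V_\lambda$ fits in the rectangle, so there are at most $2^k$ distinct constituents. The inequalities $j!\ge(j/\mathrm e)^j$ and $t\log t\ge-1/\mathrm e$ give

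$$\prod_{j<d}j!\ \ge\ \bigl(d\,\mathrm e^{-1-2/\mathrm e}\bigr)^D\ \ge\ (d/6)^D.$$

By Weyl's formula again, $\dim V_\nu\le k^D/\prod_{j<d}j!\le294^D$. Since $625>2\cdot294$, some $\nu$ satisfies

$$c_{\lambda\lambda}^\nu\ge2^{\binom d2-49d}.\tag{11}$$

**THEOREM 3.** *For every $d\ge2$, some function in $\mathcal F_4$ on $O(7^{17}d)$ has at least $2^{\binom d2-49d}$ disjoint traps on which all $\Theta_{ab}^2<\frac13$.*

*Proof.* Take $k,\lambda,\mu,\nu$ as in (11). We construct a member of $\mathcal N$ with a separate trap for each point of (10). Lemma 3 and the corollary, with $r=10$, then give the result.

The flags $F(z)$ and $F(w)$ are the coordinate flag and its reverse. To describe the third flag, consider $J=z\,\partial_w+w\,\partial_z$. In our basis it is symmetric and tridiagonal, with zero diagonal. Its eigenvectors are $(z+w)^{k-1-a}(z-w)^a$, with eigenvalues $k-1-2a$. Thus its $i$ leading eigenvectors span $F_i(z+w)$.

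We express $J$ through 56 rigid matrices $C_4,\dots,C_{59}$. They are indexed by a residue $\rho$ modulo 7 and three signs $s_2,s_3,s_4$. Cut the indices $1,\dots,k$, read cyclically, into runs of seven beginning at the indices $a\equiv\rho$. Let $C_t$ act on each run as $\operatorname{diag}(1,s_2,s_3,s_4,1,1,1)\,W$. Up to signs and ordering, $C_t$ is $W\otimes I_{k/7}$, so it is an isolated zero of a nonnegative function in $\mathcal F_{10}$.

In terms of the standard basis vectors, the fifth column of the run beginning at $a$ is

$$\tfrac12(e_a+s_2e_{a+1}+s_3e_{a+2}+s_4e_{a+3}).$$

Let the diagonal matrix $D_t$ have the entry $\frac12s_2J_{a,a+1}$ at each such column, and zeros elsewhere. Summing first over the signs and then over $\rho$ gives

$$J=\sum_{t=4}^{59}C_tD_tC_t^T.$$

We now impose three levels of conditions, using (B) to pass from each level to the next. They involve different pairs $(s,t)$, so all the weighted sums which occur belong to $\mathcal N$.

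First, on the pairs $(1,t)$ with $t\ge4$, use the costs having $C_t$ as an isolated zero. Their sum has the trap $\{v_t=u_1C_t\text{ for all }t\ge4\}$.

Second, put $\Lambda=\operatorname{diag}(k,\dots,1)$. On this trap, the sum of rank one costs

$$-\sum_{t\ge4}\operatorname{tr}\Lambda\,(u_2^Tv_t)D_t(u_2^Tv_t)^T$$

equals $-\operatorname{tr}\Lambda\,(u_1^Tu_2)^TJ(u_1^Tu_2)$. By [2, Theorem 4], its minimizers are those configurations for which the columns of $u_1^Tu_2$ are eigenvectors of $J$ in decreasing order of eigenvalue. Call this trap $Z'$.

Third, let $L$ be large. On the pair $(1,1)$ use the rank one cost

$$c_{ab}=L^{\,a-i_b-1/2},$$

where $i_b$ is determined by $\lambda$ for $b\le d$, and $i_b=k$ for $b>d$. On the pair $(1,2)$ use the same formula for $\mu$, with $a$ replaced by $k+1-a$. On the pair $(2,3)$ use the formula for $\nu^\vee$. On the pairs $(3,t)$, $t\le3$, use the rank two cost which is $L$ when exactly one of $a,b$ is at most $d$, and zero otherwise.

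These costs are nonnegative, and each entry tends to $0$ or to $\infty$ as $L\to\infty$. Let $Z''\subset Z'$ be the set on which all matrix entries whose costs tend to $\infty$ vanish. Lemma 1 shows that $\mathcal N$ realizes $(Z'',0)$.

For a point of $Z''$, let $S$ be the span of the first $d$ columns of $u_1^Tu_3$. The conditions defining $Z''$ say that the first $d$ columns of $u_1^Tv_1$, $u_1^Tv_2$, and $u_1^Tv_3$ are orthonormal bases of $S$ exhibiting its membership in the three Schubert varieties. Conversely, every point of (10) is real and has three such bases. Thus $S$ is a continuous map from $Z''$ onto the finite set (10). Its fibers are disjoint traps of the zero function on $Z''$, and (11) bounds their number from below. ∎

## MATCHING A SET WITH ITSELF

The two lists furnished by Theorem 3 need not resemble each other. To make them identical, we use the familiar fact that rotation through an acute angle is a monotone map.

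Let $\eta_0$ be the function (1) for two lists $(x_a)$ and $(y_a)$ of $k$ points in $\mathbb R^4$. Let $t_0,\dots,t_5$ be the vertices, in order, of a regular hexagon centered at $t_6=0$. Form a single list from seven clusters:

* the points $t_i+\epsilon x_a$, for $i=0,2,4$;
* the points $t_i+\epsilon y_a$, for $i=1,3,5$;
* $r\ge0$ copies of $t_6$.

The function (1) for matching this list with itself has the form $g_0+\epsilon g_1+\epsilon^2g_2$.

Let $\pi$ be the permutation of the clusters induced by rotation through $60^\circ$. Let $Z_\pi$ be the manifold of orthogonal matrices whose only nonzero blocks are those in positions $(i,\pi(i))$. The function $g_0$ is constant and stationary on $Z_\pi$. For $\Theta\in Z_\pi$ and skew $\Omega$, the quadratic term of $g_0(\exp(\Omega)\Theta)$ is

$$\sum_{i<j}2\langle t_i-t_j,\ t_{\pi(i)}-t_{\pi(j)}\rangle\,\|\Omega_{ij}\|^2=\sum_{i<j}\|t_i-t_j\|^2\,\|\Omega_{ij}\|^2.$$

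So $g_0$ has a nondegenerate minimum along $Z_\pi$.

On each block $(i,\pi(i))$, the cost defining $g_1$ is a function of the row plus a function of the column. Subtracting these functions from the full rows and columns changes $g_1$ by a constant, and leaves a cost which vanishes on those blocks. Hence $g_1$ is constant and $dg_1=0$ on $Z_\pi$. By (C), the functions obtained by matching lists with themselves realize the restriction of $g_2$ to $Z_\pi$, which is

$$\sum_{i=0,2,4}\eta_0(\Theta_{i,\pi(i)})+\sum_{i=1,3,5}\eta_0(\Theta_{i,\pi(i)}^T).\tag{12}$$

We can now state the main result.

**THEOREM 4.** *There are constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ there are distinct points $x_1,\dots,x_m$ in $\mathbb R^4$ such that, with $y_a=x_a$, the descent equation (2) has at least $2^{cm^2}$ attractors containing no signed permutation matrix. On these attractors, $\Theta_{ab}^2<\frac13$ in all but a bounded number of rows. The same conclusions hold for all pairs of lists sufficiently close to this pair.*

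*Proof.* Write $m=6\cdot7^{17}d+r$ with $0\le r<6\cdot7^{17}$, and take $\eta_0$ from Theorem 3. Each trap $T$ of $\eta_0$ gives a trap of (12), obtained by requiring all six arguments of $\eta_0$ to lie in $T$. We obtain at least $2^{\binom d2-49d}$ disjoint traps. Choose disjoint open neighborhoods of them on which $\Theta_{ab}^2<\frac13$ outside the last $r$ rows.

Some list, matched with itself, has a trap in each of these neighborhoods. This property persists under small changes in the data. We may therefore make the points distinct while keeping the two lists equal, and the property then holds for all nearby pairs of lists. By Theorem 1, each neighborhood contains an attractor. Finally, $\binom d2-49d\ge cm^2$ for a suitable $c>0$ and all large $m$. ∎

Since $\mathbb R^4\subset\mathbb R^n$ for $n\ge4$, Theorems 1 and 4 show that the largest number of attractors is $2^{\Theta(m^2)}$ in each of these dimensions, with constants independent of $n$.
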